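# Posterior distributions of degenerate exponential random graph models: an explosion bound and a Dirichlet limit law

Claude

*Autonomous unpublished manuscript*

Exponential random graph models are prone to degeneracy, and data-dependent priors have been used to guard against it. In this paper, we study what the posterior does without such help. First, consider any exponential family with $d$ statistics on a finite space, fitted at the mean of a proper flat-prior posterior. We show that a nonnegative model statistic reaches $K$ times its observed value with probability at most $e^{d+1-K}$, whereas maximum likelihood guarantees only $1/K$. Second, we describe the large-network limits of the fitted model under locally flat priors. When its phases are affinely independent, their probabilities have a Dirichlet posterior with total mass one. For a dense network with sufficiently heterogeneous degrees and star statistics up to order $2r-1$, there are exactly $r$ phases, given by the Gauss quadrature of the observed degree distribution. A flat-prior analogue holds for sparse networks with diverging mean degree. We also find the limit for dense models of connected subgraph counts with nonnegative interactions. Finally, for every list of connected subgraph counts containing edges, two-stars and three-stars, the fit splits into phases on an open set of dense data.

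AMS 2000 subject classifications: Primary 62F15; secondary 05C80, 62E20.

Keywords and phrases: Dirichlet distribution, Exponential random graph model, Gauss quadrature, Model degeneracy, Posterior mean.

## 1. INTRODUCTION

A social network records which pairs of actors are tied to each other. The exponential random graph model (ERGM) explains an observed network $y$ through a vector $S(y)\in\mathbb R^d$ of statistics, such as the numbers of edges, stars and triangles. Its likelihood is

$$f(y|\theta)=\frac{1}{\kappa(\theta)}\exp\{\theta\cdot S(y)\},\tag{1}$$

and a prior density $\pi(\theta)$ leads to the posterior

$$\pi(\theta|y)\propto\frac{\pi(\theta)}{\kappa(\theta)}\exp\{\theta\cdot S(y)\}.\tag{2}$$

The best known defect of (1) is model degeneracy [13, 24, 25, 27]. Networks simulated from a fitted model may be nearly complete, or may fall into groups none of which resembles $y$.

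Bayesian estimation has seemed to cope well with this defect. Caimo and Friel [4] obtained a usable fit for a network on which two standard estimators gave degenerate ones. Jin, Yuan and Liang [15], who sample (2) with the adaptive exchange algorithm, also report posterior estimates that simulate well. They judge, however, that a data-dependent prior confined to the non-degeneracy region seems necessary. They also note that spatial modelers attribute degeneracy to the parameter space, while graph modelers attribute it to the choice of statistics. This raises two questions. Does the posterior avoid degeneracy by itself? Where it does not, can either remedy help?

Much is known about (1) at a fixed parameter. Park and Newman [21] solved the two-star model. Chatterjee and Diaconis [5] reduced dense ERGMs to a variational problem, and Radin and Yin [23] located phase transitions. Mixing is studied in [2, 3], and recent work treats fluctuations within a phase [20] and at criticality [19]. Degeneracy has also been linked to non-concavity of the entropy [14], which is the inequivalence of ensembles studied in [8]. These results do not describe the posterior. As we shall see, it can lie in a thin layer around a phase boundary, where a parameter change of order $n^{-2}$ alters the model macroscopically.

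In this paper, we address both questions. The first answer is positive for explosion toward large networks. Theorem 3.1 gives an exponential tail bound for the model fitted at the posterior mean, under flat or Gaussian priors. It holds for every finite exponential family and every network size.

The answer is negative for splitting into phases. Theorem 4.1 describes the limits of the fitted model, and shows that affinely independent phases receive Dirichlet probabilities. We compute these limits for star models and for models with nonnegative interactions. In star models, adding statistics adds phases. Theorem 5.4 shows that any list of connected subgraph counts containing edges, two-stars and three-stars has an open set of data that no parameter value reproduces.

Compared to Bernstein–von Mises theorems under misspecification [17], our limit is not Gaussian and needs no local expansion of the likelihood. Compared to the analysis of maximum likelihood in the Curie–Weiss model [7], we treat posteriors and do not assume that the data come from the model. The closest idea is that of Diaconis and Ylvisaker [9], who integrated by parts in conjugate families. The flat-prior posterior belongs to such a family, and we use finite translations in place of their derivative.

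The remaining sections are arranged as follows. Section 2 fixes the models and priors. Section 3 gives the explosion bounds, and Section 4 the limit law. Section 5 treats specific ERGMs, including two of those fitted in [15]. Section 6 discusses consequences and limitations. Quoted results are stated in Appendix A, and proofs are given in Appendix B.

## 2. NETWORK STATISTICS, MODEL DEGENERACY AND PRIORS

Throughout, (1) is a distribution on a finite set $\mathcal X$. We write $P_\theta$ and $E_\theta$ for its probabilities and expectations, and $\bar\theta$ for the posterior mean.

**Size statistics.** A *size statistic* is a nonconstant function $\ell=a+u\cdot S$ that is nonnegative on $\mathcal X$. Edge, star and triangle counts are examples whenever they belong to the model. So are the geometrically weighted degree and shared partner statistics.

**Subgraph statistics.** A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. We regard networks as points of the space $\mathcal W$ of unlabeled graphons with the cut metric [18]. Let $H_1,\dots,H_d$ be distinct connected graphs, where $H_i$ has $v_i$ nodes and $e_i\ge1$ edges, and $H_1$ is a single edge. Let $t(W)\in\mathbb R^d$ be the vector of their homomorphism densities. A *dense ERGM* on $n$ nodes has

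$$S(x)=n^2t(x)+O(n)\quad\text{uniformly in }x.\tag{3}$$

Ordinary subgraph counts satisfy (3) after rescaling.

**Two forms of degeneracy.** We speak of *explosion* when a size statistic of the simulated network is far above its observed value. We speak of *splitting* when the normalized statistics of the simulated network fail to concentrate at one point.

**Priors.** Except in Section 4.1, the prior is flat or Gaussian. In the limit theorems, the Gaussian prior is fixed in the scaling (3). Flat-prior results are unaffected by affine reparametrization, so they also apply to unscaled counts.

## 3. EXPLOSION BOUNDS

### 3.1 The posterior and its mean

The maximum likelihood estimate $\hat\theta$ satisfies $E_{\hat\theta}\ell=\ell(y)$. Markov's inequality therefore gives $P_{\hat\theta}\{\ell\ge K\ell(y)\}\le1/K$, and Section 5.2 shows that this cannot be improved. The posterior mean does exponentially better.

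**Theorem 3.1.** *Let $\ell=a+u\cdot S$ be a size statistic. Assume one of the following.*

*(a) The prior is flat, $S(y)$ is interior to the convex hull of $S(\mathcal X)$, and $B=\ell(y)$.*

*(b) The prior is $N(\mu,\Sigma)$, and*
$$B=\ell(y)+\{u^{\top}\Sigma^{-1}(\mu-\bar\theta)\}_++(u^{\top}\Sigma^{-1}u)^{1/2}.$$

*Then $E_{\bar\theta}\exp(\ell/B)\le e^{d+1}$. Consequently, for every $K>0$,*

$$P_{\bar\theta}(\ell\ge KB)\le e^{d+1-K}.\tag{4}$$

*Moreover, for $0<\delta<1$,*

$$\pi\big(\{\theta:P_\theta(\ell\ge KB)\ge\delta\}\,\big|\,y\big)\le\frac{\big(1+\sqrt{\log(1/\delta)}\big)^2}{K}.\tag{5}$$

We make three remarks on this theorem.

- It assumes neither stability of the statistics in the sense of [25] nor correctness of the model.
- Suppose (a) holds and the model contains edges and two-stars. The sum of squared degrees is then a size statistic. If the observed degrees are at most $\Delta$, the probability under $\bar\theta$ of at least $\varepsilon n^2$ edges is at most $\exp(d+1-4\varepsilon^2n^2/\Delta^2)$, whatever other statistics are included.
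- The bound (5) does not involve $d$. It limits the posterior mass of the explosive parameter region even though the prior does not exclude that region.

### 3.2 Optimality of the bound

Under (a), the posterior mean also satisfies $f(y|\bar\theta)\ge e^{-d}f(y|\hat\theta)$, by Fradelizi's inequality [12]. No estimator with this guarantee has a better rate in (4).

**Proposition 3.1.** *Fix $d$, $c>0$ and $C$. Suppose that, for every finite family with $d$ statistics and every $y$ as in (a), some $\tilde\theta$ satisfies $P_{\tilde\theta}\{\ell\ge K\ell(y)\}\le e^{C-cK}$ for all size statistics $\ell$ and all $K>0$. Then $C\ge c(d+1)-\log(d+1)$. If $\tilde\theta$ can always be chosen to satisfy $f(y|\tilde\theta)\ge e^{-d}f(y|\hat\theta)$ as well, then $c\le1$.*

## 4. LIMIT LAW OF THE FITTED MODEL

### 4.1 General exponential families

Consider a sequence of models (1) with $d$ fixed, observations $y_n$, and priors $\pi_n$ that give proper posteriors. Fix a set $I$ of coordinates and scales $N_n>0$. Assume that $Z_n=(S_i/N_n)_{i\in I}$ takes values in a fixed compact set and that $Z_n(y_n)\to s$.

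Let $M_n(\theta)$ be the distribution of $Z_n$ under $P_\theta$. When $\theta$ is drawn from the posterior, $M_n=M_n(\theta)$ is a random probability measure. By compactness, it converges in distribution along subsequences. We require the prior to be locally flat:

(A) For each $u\in\mathbb R^I$, $\pi_n(\theta+u/N_n)/\pi_n(\theta)\to1$ in posterior probability.

For a compactly supported probability measure $\nu$, define its tilt by $T_\zeta\nu(dz)\propto e^{\zeta\cdot z}\nu(dz)$. Let $C(\nu)$ be the convex hull of its support, and let $E(\nu)$ be the linear space parallel to the affine hull of $C(\nu)$. For $s$ in the relative interior of $C(\nu)$, let $\mathcal D(\nu,s)$ be the law of $T_\zeta\nu$ when $\zeta\in E(\nu)$ has density proportional to

$$e^{\zeta\cdot s}\Big/\int e^{\zeta\cdot z}\nu(dz).$$

**Theorem 4.1.** *Assume (A), and let $M$ be any subsequential limit of $M_n$. Almost surely, $s$ lies in the relative interior of $C(M)$. The law of $M$ is a mixture of laws $\mathcal D(\nu,s)$.*

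*If $M$ is almost surely carried by a fixed affinely independent set $\{z_1,\dots,z_r\}$, then $s=\sum_j\lambda_jz_j$ for a probability vector $\lambda$, and*

$$(M\{z_1\},\dots,M\{z_r\})\sim\mathrm{Dirichlet}(\lambda_1,\dots,\lambda_r),\tag{6}$$

*where coordinates with $\lambda_j=0$ are zero.*

In particular, $M$ can be a point mass only at $s$. The parameters in (6) sum to one. Thus a network of any size carries only one observation's worth of information about the phase probabilities.

### 4.2 Dense networks

Consider a dense ERGM with $t(y_n)\to s$. Let $\Theta$ be $\mathbb R^d$ or $\mathbb R\times[0,\infty)^{d-1}$, and let the prior be flat or Gaussian, restricted to $\Theta$. Put

$$\phi(p)=-\tfrac12\{p\log p+(1-p)\log(1-p)\},\qquad \mathrm{Ent}(W)=\iint\phi(W),$$

$$\Lambda(\theta)=\max_W\{\theta\cdot t(W)+\mathrm{Ent}(W)\},\qquad V(\theta)=\Lambda(\theta)-\theta\cdot s.\tag{7}$$

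The maximizers in (7) are called the *phases* of $\theta$. Let $\sigma(s)=\max\{\mathrm{Ent}(W):t(W)=s\}$. Let $\mathbf M_n$ be the law on $\mathcal W$ of a network simulated from $P_\theta$, with $\theta$ drawn from the posterior.

**Lemma 4.1.** *Assume that $V(\theta)\to\infty$ as $|\theta|\to\infty$ in $\Theta$. Let $\Theta^*$ be the set of minimizers of $V$ on $\Theta$. Let $I$ consist of the coordinates that are unconstrained or are positive somewhere on $\Theta^*$. Then the posterior is proper for large $n$, and the following hold.*

*(i) The pairs $(\theta,\mathbf M_n)$ are tight. In every subsequential limit $(\vartheta,\mathbf M)$, we have $\vartheta\in\Theta^*$, and $\mathbf M$ is carried by the phases of $\vartheta$.*

*(ii) Condition (A) holds for $I$, with $N_n=n^2$.*

*(iii) If $\sigma(s)<\min_\Theta V$, there are $\eta,c>0$ such that, for large $n$,*

$$\sup_{\theta\in\Theta}P_\theta\big(|S/n^2-s|\le\eta\big)\le e^{-cn^2}.\tag{8}$$

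## 5. NETWORK EXAMPLES

For a probability measure $\lambda=\sum_j\lambda_j\delta_{p_j}$ with finite support, write $\mathrm{Dir}(\lambda)$ for the random measure $\sum_jw_j\delta_{p_j}$, where $w\sim\mathrm{Dirichlet}(\lambda_1,\lambda_2,\dots)$. We identify $p\in[0,1]$ with the constant graphon, the limit of Erdős–Rényi graphs of density $p$.

### 5.1 Star models

Let $H_j$ be the $j$-star, for $j=1,\dots,k$ and $k\ge2$. These statistics are meant to describe the degree distribution. Suppose the empirical distribution of the observed degrees, divided by $n$, converges to $\rho$. We assume:

(B) $\int P\,d\rho>0$ for every nonzero polynomial $P$ of degree at most $k$ that is nonnegative on $[0,1]$.

This holds whenever $\rho$ has more than $k/2$ support points in $(0,1)$.

**Theorem 5.1.** *Assume (B), with a flat or Gaussian prior on $\mathbb R^k$. Among probability measures on $[0,1]$ with the same first $k$ moments as $\rho$, a unique one, $\lambda$, maximizes $\int\phi\,d\lambda$. It has exactly $\lfloor k/2\rfloor+1$ atoms, and*

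$$\mathbf M_n\Rightarrow\mathrm{Dir}(\lambda).$$

*For odd $k$, $\lambda$ is the Gauss quadrature rule of $\rho$. If $\rho$ has infinite support, then as $k\to\infty$, $\mathrm{Dir}(\lambda)$ converges in distribution to the Dirichlet process with base measure $\rho$ and total mass one.*

Every phase here is asymptotically regular. The fitted model therefore turns the variation of degrees within the observed network into variation of density between simulated networks. The same happens for sparse networks.

**Theorem 5.2.** *Let $k=2r-1\ge3$, let the prior be flat, and let $D_n\to\infty$ with $D_n/n\to0$. Let $Z_n(x)$ be the vector of the first $k$ empirical moments of the degrees of $x$ divided by $D_n$. Suppose $Z_n(y_n)$ converges to the moment vector of a probability measure $\rho$ on $[0,\infty)$ with at least $r$ positive support points. Let $\sum_{j=1}^r\lambda_j\delta_{p_j}$ be the Gauss rule of $\rho$. Then*

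$$M_n\Rightarrow\sum_{j=1}^rw_j\,\delta_{(p_j,p_j^2,\dots,p_j^k)},\qquad w\sim\mathrm{Dirichlet}(\lambda_1,\dots,\lambda_r).$$

### 5.2 The Florentine business model

The case $k=2$ is the model used for the Florentine business network in [4, 15]. Let $w(\theta)$ be the probability that more than half of all dyads are edges, and let $\psi$ be the digamma function.

**Corollary 5.1.** *In the dense setting, let $k=2$, let the prior be flat, and suppose that $\rho$ is not a point mass. Define $p\in(0,\frac12)$ and $q\in(0,1)$ by*

$$p(1-p)=\int z(1-z)\,\rho(dz),\qquad q=\frac{s_1-p}{1-2p}.$$

*The limiting phases are $p$ and $1-p$. Under the posterior, $w(\theta)\Rightarrow\mathrm{Beta}(q,1-q)$. Furthermore,*

$$w(\hat\theta)\to q,\qquad w(\bar\theta)\to\frac1{1+\exp\{\psi(1-q)-\psi(q)\}}.$$

The last limit is asymptotic to $e^{-1/q}$ as $q\to0$. Write $x_{i+}$ for the degree of node $i$. In the denser phase, the size statistic $\sum_i(x_{i+}-pn)^2$ is asymptotically $1/q$ times its observed value. Hence the bound $1/K$ for $\hat\theta$ and the rate $e^{-K}$ for $\bar\theta$ are both approached by an actual ERGM.

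Theorem 3.1 is also informative at small sizes. The Florentine business network has 16 nodes, 15 edges and 36 two-stars. The size statistic $\sum_i(x_{i+}-1)(x_{i+}-2)$ thus has observed value 44. By convexity, it exceeds 1976 on every network with more than 100 edges, which is the upper degeneracy threshold used in [15]. At the flat-prior posterior mean, (4) shows that these networks have probability below $10^{-18}$.

### 5.3 Models with nonnegative interactions

In [15], the two-star parameter of the Florentine model is restricted to be positive. The next theorem allows any list of connected subgraphs under this kind of restriction.

**Theorem 5.3.** *Consider a dense ERGM with $0<s_1<1$, and a flat or Gaussian prior restricted to $\mathbb R\times[0,\infty)^{d-1}$. There is a unique probability measure $\lambda$ on $[0,1]$ that maximizes $\int\phi\,d\lambda$ subject to*

$$\int p\,d\lambda=s_1,\qquad\int p^{e_i}\,d\lambda\ge s_i\quad(i\ge2).$$

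*It has at most $d$ atoms, and $\mathbf M_n\Rightarrow\mathrm{Dir}(\lambda)$. It has more than one atom if and only if $s_i>s_1^{e_i}$ for some $i$.*

Thus the fit splits exactly when some included subgraph is more frequent than in an Erdős–Rényi graph of the same density. Such an excess is the usual reason for including the statistic.

### 5.4 The molecule model and its extensions

The molecule network is fitted in [15] with edges, two-stars, three-stars and triangles. No enlargement of this list by connected subgraphs removes splitting for all data, even with unrestricted signs.

**Theorem 5.4.** *Let $H_1,\dots,H_d$ include the edge, the two-star and the three-star, and let the prior be flat or Gaussian on $\Theta=\mathbb R^d$. There is a nonempty open set $\mathcal O\subset\mathbb R^d$, contained in $t(\mathcal W)$, with the following property. If $t(y_n)\to s\in\mathcal O$, then (8) holds. Moreover, for $Z_n=S/n^2$, the support of every limit $M$ almost surely omits $s$ and contains at least two points.*

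Since (8) is uniform in $\theta$, no choice of prior makes the model reproduce these data.

## 6. DISCUSSION

In this paper, we have separated two effects that are both called degeneracy. Explosion is controlled by the posterior mean, without a data-dependent prior. Splitting persists, and in the models we have solved it follows a Dirichlet law.

The second finding bears on the adaptive exchange sampler. In [15], an auxiliary parameter point is retained when its simulated network lies close to the data. Under (8), an exact simulation passes such a test, with tolerance $\eta n^2$, with exponentially small probability at every parameter. The auxiliary networks must instead represent several phases, each far from the data.

Our results have limits. Theorem 3.1 controls upper tails, and does not exclude collapse to the empty network. The explicit limits in Section 5 do not cover bounded mean degree or geometrically weighted statistics. The set in Theorem 5.4 depends on the list of subgraphs, and we have not proved that theorem for lists that omit two-stars or three-stars. Tapered models [11] also lie outside its scope.

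## APPENDIX A

We use the following known results.

(F1) For compactly supported $\nu$, the map from $\zeta$ to the mean of $T_\zeta\nu$ is a bijection from $E(\nu)$ onto the relative interior of $C(\nu)$ [1]. Under assumption (a) of Theorem 3.1, the posterior is proper [9].

(F2) A log-concave probability density has exponential tails. Its one-dimensional marginals, and their distribution and survival functions, are log-concave [22]. Hence a tight family of log-concave laws on $\mathbb R$ is uniformly integrable.

(F3) The space $\mathcal W$ is compact, $t$ is continuous, and $\mathrm{Ent}$ is upper semicontinuous. A closed set $F\subset\mathcal W$ contains at most $\exp\{n^2(\sup_F\mathrm{Ent}+o(1))\}$ labeled networks on $n$ nodes [6, 18].

(F4) In a dense ERGM with fixed $\theta$, $n^{-2}\log\kappa(\theta)\to\Lambda(\theta)$. The complement of any neighborhood of the set of phases has probability at most $e^{-cn^2}$, for some $c>0$ and all large $n$. If all $H_i$ are stars, or if $\theta_i\ge0$ for $i\ge2$, the phases are exactly the constants that maximize

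$$L_\theta(p)=\sum_i\theta_ip^{e_i}+\phi(p).$$

These results are from [5]. The $O(n)$ term in (3) does not affect them.

(F5) For distinct connected graphs, $t(\mathcal W)$ has nonempty interior [10].

(F6) Let $\rho$ be a probability measure on $[0,\infty)$ with finite moments up to order $2r-1$ and at least $r$ positive support points. Exactly one probability measure with $r$ atoms shares these moments, and its atoms are positive. It is the Gauss rule of $\rho$. This fact, and the duality for moment problems used below, are classical [16].

## APPENDIX B

*Proof of Theorem 3.1.* For $h\ge0$, define

$$G(h)=\int\frac{\pi(d\theta|y)}{E_\theta e^{h\ell}}.$$

Since $f(y|\theta+hu)=f(y|\theta)e^{h\ell(y)}/E_\theta e^{h\ell}$, translating the variable of integration gives

$$G(h)=e^{-h\ell(y)}\int\frac{\pi(\theta-hu)}{\pi(\theta)}\,\pi(d\theta|y).$$

We claim that

$$1-G(h)\le Bh,\qquad\int_0^\infty G(h)\,dh\ge1/B.\tag{9}$$

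In case (a), $G(h)=e^{-Bh}$ and the claim is immediate. In case (b), write $B=b_1+b_2$ with $b_2^2=u^\top\Sigma^{-1}u$. Jensen's inequality gives

$$G(h)\ge g(h):=\exp(-b_1h-b_2^2h^2/2).$$

Thus $1-G(h)\le\min(1,b_1h+b_2^2h^2/2)\le Bh$. The density proportional to $g$ on $[0,\infty)$ has mean at most $1/b_2$, by comparison with the case $b_1=0$. Hence

$$1=\int_0^\infty(b_1+b_2^2h)g(h)\,dh\le B\int_0^\infty g(h)\,dh,$$

which proves (9).

To prove (5), put $\alpha=\log(1/\delta)$ and $h=(\alpha+\sqrt\alpha)/(KB)$. We have $E_\theta e^{h\ell}\ge1$ everywhere, and $E_\theta e^{h\ell}\ge e^{\sqrt\alpha}$ on the set in (5). By (9), the posterior mass of that set is at most

$$\frac{Bh}{1-e^{-\sqrt\alpha}}\le\frac{\alpha+\sqrt\alpha}{K}\Big(1+\frac1{\sqrt\alpha}\Big)=\frac{(1+\sqrt\alpha)^2}K.$$

For the exponential moment, let $\theta$ follow the posterior and let $\chi$ be an independent standard exponential variable. The function $h\mapsto\log E_\theta e^{h\ell}$ increases continuously from $0$ to $\infty$. Define $\tau$ by $\log E_\theta e^{\tau\ell}=\chi$. Then $\Pr(\tau>h)=G(h)$, so $\mathbb E\tau\ge1/B$. Truncating $\tau$ if necessary, we may assume that $\mathbb E\tau=1/B$ and $\log E_\theta e^{\tau\ell}\le\chi$.

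The function $\Phi(\theta,h)=\log\sum_xe^{\theta\cdot S(x)+h\ell(x)}$ is jointly convex. Therefore

$$\Phi(\bar\theta,1/B)\le\mathbb E\,\Phi(\theta,\tau)\le\mathbb E\log\kappa(\theta)+1.\tag{10}$$

Let $U=-\log\pi(\cdot|y)$. Both $U$ and $U-\log\kappa$ are convex, so

$$\mathbb E\log\kappa(\theta)-\log\kappa(\bar\theta)\le\mathbb EU(\theta)-U(\bar\theta)\le\mathbb E\{(\theta-\bar\theta)\cdot\nabla U(\theta)\}=d.$$

The last step is integration by parts, justified by (F2). Together with (10), this gives $\log E_{\bar\theta}e^{\ell/B}\le d+1$. Markov's inequality yields (4). □

*Proof of Proposition 3.1.* Let $S$ send $m$ points of $\mathcal X$ to each vertex of a simplex in $\mathbb R^d$. Let it send one further point $y$ to the interior point with barycentric coordinates $\lambda_0,\dots,\lambda_d$. If $w_j(\theta)$ is the probability of vertex $j$, then

$$mf(y|\theta)=\prod_jw_j(\theta)^{\lambda_j}\le1.$$

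Each barycentric coordinate is a size statistic, so $w_j(\tilde\theta)\le e^{C-c/\lambda_j}$. Taking all $\lambda_j=1/(d+1)$ gives $1-1/m\le(d+1)e^{C-c(d+1)}$. Letting $m\to\infty$ proves the first claim.

Now take $\lambda_1=\dots=\lambda_d=\varepsilon$. Then $mf(y|\tilde\theta)\le e^{d(C\varepsilon-c)}$. A parameter with $w_j\propto\lambda_j$ shows that $mf(y|\hat\theta)\ge(1-1/m)\prod_j\lambda_j^{\lambda_j}$. Letting $m\to\infty$ and $\varepsilon\to0$ gives $e^{-cd}\ge e^{-d}$. □

*Proof of Theorem 4.1.* Put $R(\nu,u)=e^{u\cdot s}/\int e^{u\cdot z}\nu(dz)$, and define $R_n$ with $Z_n(y_n)$ in place of $s$. For $v=u/N_n$,

$$M_n(\theta+v)=T_uM_n(\theta),\qquad f(y_n|\theta+v)=f(y_n|\theta)R_n(M_n(\theta),u).$$

For bounded continuous $F$, translation of $\theta$ gives the following equality of posterior expectations:

$$\mathbb E\Big[F(T_uM_n)R_n(M_n,u)\min\Big\{1,\frac{\pi_n(\theta+v)}{\pi_n(\theta)}\Big\}\Big]=\mathbb E\Big[F(M_n)\min\Big\{1,\frac{\pi_n(\theta-v)}{\pi_n(\theta)}\Big\}\Big].$$

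For fixed $u$, the functions $R_n(\cdot,u)$ converge uniformly to the bounded continuous function $R(\cdot,u)$, and $T_u$ is continuous. By (A),

$$\mathbb E\{F(T_uM)R(M,u)\}=\mathbb EF(M).\tag{11}$$

Both sides integrate $F$ against finite measures, so (11) extends to bounded Borel $F$.

By (F1), $M$ has a unique tilt $M^\circ$ whose mean is the centroid of $C(M)$. Also $M=T_\zeta M^\circ$ for a unique $\zeta\in E(M)$. Both $M^\circ$ and $\zeta$ are Borel functions of $M$, since their graphs are Borel. Applying $T_u$ leaves $M^\circ$ unchanged and adds to $\zeta$ the projection $u'$ of $u$ onto $E(M)$.

Let $Q_\nu$ be the conditional law of $\zeta$ given $M^\circ=\nu$, and put $U_\nu(\zeta)=\log\int e^{\zeta\cdot(z-s)}\nu(dz)$. Apply (11) to products of a function of $M^\circ$ and a function $g$ of $\zeta$. For almost every $\nu$,

$$\int g(\zeta+u')\,e^{U_\nu(\zeta)-U_\nu(\zeta+u)}Q_\nu(d\zeta)=\int g\,dQ_\nu.\tag{12}$$

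This holds first for countable dense families of $u$ and compactly supported continuous $g$, and then for all of them.

If $u\perp E(\nu)$, the exponential factor in (12) is the constant $e^{u\cdot(s-z_0)}$, for any $z_0\in C(\nu)$. It must equal one, so $s$ lies in the affine hull of $C(\nu)$. For $u\in E(\nu)$, (12) says that the locally finite measure $e^{U_\nu}Q_\nu$ is translation invariant. Hence $Q_\nu$ has density proportional to $e^{-U_\nu}$.

If $s$ were not in the relative interior of $C(\nu)$, some nonzero $u\in E(\nu)$ would satisfy $u\cdot(z-s)\le0$ on $C(\nu)$. Then $U_\nu$ would be nonincreasing along every line in direction $u$, and $e^{-U_\nu}$ would not be integrable. This proves the first two assertions.

In the affinely independent case, the support of $M$ must be the vertex set of the unique face whose relative interior contains $s$. Discard the other vertices, and put $w_j=M\{z_j\}$. The numbers $\log(w_j/w_r)$, $j<r$, are affine coordinates on $E(\nu)$. In these coordinates, Lebesgue measure is proportional to $\prod_jw_j^{-1}\,dw_1\cdots dw_{r-1}$, and $e^{-U_\nu}\propto\prod_jw_j^{\lambda_j}$. This gives (6). □

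*Proof of Lemma 4.1.* By (F4), the convex functions $V_n=-n^{-2}\log f(y_n|\cdot)$ converge to $V$ pointwise, hence locally uniformly. Convexity and the growth of $V$ give constants $c_0,C_0>0$ with

$$V_n(\theta)\ge c_0|\theta|-C_0\quad\text{on }\Theta,\text{ for large }n.\tag{13}$$

It follows that the posterior is proper and concentrates on $\Theta^*$. It also follows that every neighborhood of a point of $\Theta^*$ has posterior mass $e^{-o(n^2)}$.

If $\theta_n\to\vartheta$, then $f(x|\theta_n)\le e^{o(n^2)}f(x|\vartheta)$ uniformly in $x$. By (F4), $P_{\theta_n}$ concentrates on the phases of $\vartheta$. Compactness of $\mathcal W$ and Skorokhod's representation now give (i).

The log prior is Lipschitz on bounded subsets of $\Theta$. For (ii), it therefore suffices to show that $n^2\theta_i\to\infty$ in posterior probability for each constrained $i\in I$. Otherwise, $\pi(\theta_i\le C/n^2|y_n)\ge c>0$ along a subsequence. The survival function of $\theta_i$ is log-concave and equals one at zero. Hence, for fixed $b>0$ and large $n$ in this subsequence,

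$$\pi(\theta_i>b|y_n)\le(1-c)^{bn^2/C}.$$

For small $b$, this contradicts the lower bound $e^{-o(n^2)}$ near a point of $\Theta^*$ with positive $i$th coordinate.

For (iii), let $\gamma=\min_\Theta V-\sigma(s)$. If $|S(x)/n^2-s|\le\eta$ and $n$ is large, then

$$f(x|\theta)\le\exp[-n^2\{V_n(\theta)-2\eta|\theta|\}].$$

For small $\eta$ and large $n$, (13) and local uniform convergence show that the expression in braces is at least $\min_\Theta V-\gamma/4$ throughout $\Theta$. By (F3), for small $\eta$ and large $n$ there are at most $\exp\{n^2(\sigma(s)+\gamma/4)\}$ such networks. This gives (8) with $c=\gamma/2$. □

Theorems 5.1 and 5.3 share one step. Let $\mathcal P(\theta)$ be the set of maximizers of $L_\theta$. It lies in $(0,1)$, because $\phi$ has infinite slope at the endpoints. Call a probability measure $\lambda$ *feasible* if $\int p^{e_i}d\lambda=s_i$ for unconstrained coordinates and $\int p^{e_i}d\lambda\ge s_i$ for constrained ones.

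**Lemma B.1.** *In the setting of Lemma 4.1, suppose that the phases are constant for all $\theta\in\Theta$. Suppose also that, for each $\theta\in\Theta^*$, the vectors $(p^{e_i})_{i\in I}$, $p\in\mathcal P(\theta)$, are affinely independent. Then a unique feasible $\lambda$ maximizes $\int\phi\,d\lambda$. It is carried by $\mathcal P(\theta)$ for every $\theta\in\Theta^*$, and $\mathbf M_n\Rightarrow\mathrm{Dir}(\lambda)$.*

*Proof.* Since $\Theta^*$ is convex, it contains a point $\theta^*$ whose constrained coordinates in $I$ are all positive. The subdifferential of $\max_pL_\theta(p)$ at $\theta^*$ is the convex hull of the vectors $(p^{e_i})_{i\le d}$, $p\in\mathcal P(\theta^*)$. Optimality of $\theta^*$ therefore yields a feasible $\lambda$ on $\mathcal P(\theta^*)$, with equality in the constraints indexed by $I$.

For every feasible $\lambda'$ and every $\theta\in\Theta$,

$$\int\phi\,d\lambda'\le\int L_\theta\,d\lambda'-\theta\cdot s\le V(\theta).\tag{14}$$

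Equality holds for $(\lambda,\theta^*)$. Thus $\lambda$ is optimal, and equality holds for every optimal $\lambda'$ and every $\theta\in\Theta^*$. Such a $\lambda'$ is carried by each $\mathcal P(\theta)$ and has moments $s_i$ for $i\in I$. Affine independence gives $\lambda'=\lambda$.

Let $(\vartheta,\mathbf M)$ be a subsequential limit. By Lemma 4.1, $\mathbf M$ is carried by $\mathcal P(\vartheta)$, and Theorem 4.1 applies to the coordinates $I$. The point $(s_i)_{i\in I}$ lies in the relative interior of just one face of the simplex spanned by $\mathcal P(\vartheta)$, namely the face spanned by the support of $\lambda$. Hence $\mathbf M$ has the same support as $\lambda$, and (6) identifies its law. □

*Proof of Theorem 5.1.* By (B), $\max_p\sum_j\theta_j(p^j-s_j)>0$ for $\theta\ne0$. This function of $\theta$ is continuous and positively homogeneous, and it bounds $V$ from below. Hence $V\to\infty$.

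The polynomial $2p(1-p)L_\theta''(p)$ has degree at most $k$ and constant term $-1$. If $L_\theta$ has $m$ maximizers, then $L_\theta'$ has at least $2m-1$ zeros, and $L_\theta''$ has at least $2m-2$. Thus $m\le\lfloor k/2\rfloor+1$. The corresponding moment vectors are affinely independent, by the Vandermonde determinant. So Lemma B.1 applies.

If $\lambda$ had at most $\lfloor k/2\rfloor$ atoms $p_j$, the polynomial $\prod_j(p-p_j)^2$ would violate (B). This determines the number of atoms. For $k=2r-1$, a measure with $r$ atoms that matches $k$ moments is the Gauss rule.

If $\rho$ has infinite support, (B) holds for all $k$, and $\lambda\Rightarrow\rho$ by convergence of moments. By [26], $\mathrm{Dir}(\lambda)$ has the law of $\sum_iJ_i\delta_{\xi_i}$. Here the $\xi_i$ are independent with law $\lambda$, and the stick-breaking weights $J_i$ are independent of them, with a law that does not depend on $\lambda$. Coupling the $\xi_i$ to converge almost surely proves the last claim. □

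*Proof of Theorem 5.2.* Write $D=D_n$, $N=nD$, $\xi_i=x_{i+}/D$ and $s=\lim Z_n(y_n)$. After an affine change of parameters, a network with $m$ edges has weight $(D/n)^m\exp(N\theta\cdot Z_n)$. In this proof, put

$$h(p)=\tfrac12(p-p\log p),\qquad L_\theta(p)=\sum_{j\le k}\theta_jp^j+h(p),\qquad\Lambda(\theta)=\sup_{p\ge0}L_\theta(p),$$

and $V(\theta)=\Lambda(\theta)-\theta\cdot s$.

Let $P$ be the polynomial of degree at most $k$ that matches $h$ and $h'$ at $p_1,\dots,p_r$. Define $\theta^*$ by $\sum_j\theta_j^*p^j=P(0)-P(p)$. Since $h^{(2r)}<0$ on $(0,\infty)$, the Hermite remainder formula gives $h\le P$ on $[0,\infty)$, with equality only at the nodes. Thus the nodes are exactly the maximizers of $L_{\theta^*}$. The leading coefficient of $P$ is a value of $h^{(k)}/k!$, which is positive, so $\theta_k^*<0$.

As in (14), $V(\theta)\ge\sum_j\lambda_jh(p_j)=V(\theta^*)$. Equality requires every node to maximize $L_\theta$. Uniqueness of Hermite interpolation then forces $\theta=\theta^*$.

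Counting pairings of half-edges shows that a given degree sequence is realized by at most

$$\frac{(2m-1)!!}{\prod_ix_{i+}!}\le\frac{2(2m/e)^m}{\prod_i(x_{i+}/e)^{x_{i+}}}$$

networks. Let $\nu$ be the empirical law of the $\xi_i$, with mean $\bar\xi$. The total weight of these networks is at most

$$2\exp\Big[N\Big\{\int L_\theta\,d\nu-\tfrac12\mathcal R(\nu)\Big\}\Big],\qquad\mathcal R(\nu)=\int p\log(p/\bar\xi)\,\nu(dp)\ge0.\tag{15}$$

For $\theta$ near $\theta^*$, summing over degree sequences gives

$$\log\kappa(\theta)\le\log2+n\log\sum_{j\ge0}e^{DL_\theta(j/D)}\le N\Lambda(\theta)+O(n\log D).$$

The Gibbs variational inequality, applied to the Erdős–Rényi law of density $pD/n$, gives $\log\kappa(\theta)\ge N\{L_\theta(p)-o(1)\}$. Hence $-N^{-1}\log f(y_n|\cdot)\to V$ near $\theta^*$. By convexity, the posterior is eventually proper and concentrates at $\theta^*$.

Fix $\eta>0$. Let $\mathcal B$ be the set of networks for which $Z_n$ is at distance at least $\eta$ from every $(p_j,\dots,p_j^k)$. We claim that, for some $\gamma>0$ independent of $n$,

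$$J(\nu):=\int\{\Lambda(\theta^*)-L_{\theta^*}\}\,d\nu+\tfrac12\mathcal R(\nu)\ge\gamma\Big(1+\int p^kd\nu\Big)\quad\text{on }\mathcal B.\tag{16}$$

Outside any neighborhood of the nodes, $\Lambda(\theta^*)-L_{\theta^*}(p)$ is at least a positive multiple of $1+p^k$. If (16) failed, we could therefore find a sequence with bounded $k$th moments and $J\to0$. A subsequence would converge, together with its first $k$ moments and $\mathcal R$, to a measure on the nodes with $\mathcal R=0$. Such a measure is a point mass, which contradicts the definition of $\mathcal B$.

By (15) and (16), for $\theta$ in a small ball about $\theta^*$, the weight of $\mathcal B$ is at most

$$2e^{N\{\Lambda(\theta^*)-\gamma/2\}}\Big(\sum_{j\ge0}e^{-\gamma D(j/D)^k/2}\Big)^n=e^{N\{\Lambda(\theta^*)-\gamma/2+o(1)\}}.$$

On a possibly smaller ball, $\log\kappa(\theta)\ge N\{\Lambda(\theta^*)-\gamma/4\}$ for large $n$. So $P_\theta(\mathcal B)\to0$ uniformly there.

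Take this ball for $\eta=1$ and put the uniform prior on it. Restrict the sample space to $|Z_n|\le C$, for a large constant $C$. On the ball, the likelihood changes by a uniform factor $1+o(1)$. The posterior and the fitted distributions therefore change by $o(1)$ in total variation. Theorem 4.1 applies to the restricted model. Since $\eta$ was arbitrary, its limits are carried by the $r$ affinely independent moment vectors, and (6) completes the proof. □

*Proof of Corollary 5.1.* A graphon whose degrees all lie in $\{0,1\}$ is identically $0$ or $1$. Indeed, a set of positive measure with degree one makes almost every degree positive. Thus $\rho$ is not carried by $\{0,1\}$, and (B) holds. Since $\rho$ has positive variance, $p$ and $q$ lie in the stated ranges.

Put $\theta_2^*=-\theta_1^*=\operatorname{artanh}(1-2p)/(1-2p)>1$. The derivative $L'_{\theta^*}$ has at most three zeros, and it vanishes at $p$, $\frac12$ and $1-p$. As $L_{\theta^*}$ is symmetric and $L_{\theta^*}''(\frac12)>0$, its maximizers are $p$ and $1-p$. The measure $(1-q)\delta_p+q\delta_{1-p}$ has the first two moments of $\rho$, so it equals $\lambda$ by (14). The equations $L'_\theta(p)=L'_\theta(1-p)=0$ show that $\Theta^*=\{\theta^*\}$.

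Theorem 5.1 now gives the Beta limit. Convexity gives $\hat\theta\to\theta^*$, so moment matching and (F4) give $w(\hat\theta)\to q$.

For the posterior mean, use the coordinates $S_1=\sum_ix_{i+}$ and $S_2=\sum_ix_{i+}^2/(n-1)$. When $\theta_1=-\theta_2$, the model is invariant under complementation. As $n\to\infty$ and $\theta_2\to\theta_2^*$, the law of $S_1/n^2$ on this line therefore tends to $\frac12(\delta_p+\delta_{1-p})$. Its law at a general $\theta$ is obtained by tilting with $\zeta=n^2(\theta_1+\theta_2)$. Consequently, for bounded $\zeta$,

$$\operatorname{logit}w(\theta)=(1-2p)\zeta+o(1).$$

Since $w$ increases in $\zeta$ and $\operatorname{logit}w$ is tight, $\zeta$ is tight under the posterior. So $(1-2p)\zeta$ converges in law to the logit of a $\mathrm{Beta}(q,1-q)$ variable, whose mean is $\psi(q)-\psi(1-q)$. By (F2), the posterior means of $\zeta$ and $\theta_2$ converge to the means of their limits. Applying the last display at $\bar\theta$ finishes the proof. □

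*Proof of Theorem 5.3.* For $i\ge2$, the graph $H_i$ contains a two-star. Thus $s_i$ is at most the second degree moment of any graphon with densities $s$. By the first observation in the preceding proof, $s_i<s_1$. With $b=\sum_i\theta_i$, evaluating $L_\theta$ at $0$ and $1$ gives

$$V(\theta)\ge b_+-bs_1+\sum_{i\ge2}\theta_i(s_1-s_i).$$

So $V\to\infty$ on $\Theta$.

Let $a$ be the number of distinct exponents $e_i$ with $i\in I\setminus\{1\}$. For $\theta\in\Theta^*$, the nonzero polynomial $2p(1-p)L_\theta''$ has at most $2a+1$ terms. By Descartes' rule, it has at most $2a$ positive zeros. Hence $|\mathcal P(\theta)|\le a+1\le d$.

Descartes' rule also shows that a nonzero combination of $1$, $p$ and these $a$ powers has at most $a+1$ positive zeros. The vectors $(p^{e_i})_{i\in I}$ at any $a+2$ positive points are therefore affinely independent, and Lemma B.1 applies.

By strict concavity of $\phi$, the optimal measure is $\delta_{s_1}$ whenever that measure is feasible. This is the case exactly when $s_i\le s_1^{e_i}$ for all $i$. No other point mass is feasible. □

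*Proof of Theorem 5.4.* By (F5), there are a point $z^0$ and an integer $m$ such that $t(\mathcal W)$ contains the cube $\|z-z^0\|_\infty\le1/m$. For each $z$ in this cube, choose $U_z$ with $t(U_z)=z$. Let $0<D\le\min\{1/4,1/(2m)\}$.

For $\alpha\in\{0,\frac14,\frac12\}$, define a block-diagonal graphon $W_{\alpha,z}$. It has $m$ blocks of length $D$, each a rescaled copy of $U_z$. If $\alpha>0$, it also has a block of length $\alpha$ with constant value $D/\alpha$. It is zero elsewhere. Since $H_i$ is connected,

$$t_i(W_{\alpha,z})=1_{\{\alpha>0\}}\,\alpha^{v_i-e_i}D^{e_i}+mD^{v_i}z_i.$$

Put $s=t(W_{1/4,z^0})$. Varying $z$ shows that $s$ is interior to $t(\mathcal W)$. Define

$$z_i'=z_i^0+m^{-1}D^{e_i-v_i}\big(4^{e_i-v_i}-2^{e_i-v_i-1}\big).$$

The correction vanishes for trees, where $e_i-v_i=-1$. For other graphs it lies in $[0,1/m]$, because $4D\le1$. Thus $z'$ belongs to the cube, and

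$$s=\tfrac12t(W_{1/2,z'})+\tfrac12t(W_{0,z'}).$$

Averaging these two competitors in (7) gives, for every $\theta$,

$$V(\theta)\ge\tfrac18\phi(2D)=\frac D8\log\frac e{2D}-O(D^2).\tag{17}$$

Next, let $W$ be any graphon with $t(W)=s$, and let $g$ be its degree function. The three star constraints give $\int g^j=D^j/4+O(D^{j+1})$ for $j=1,2,3$. Hence

$$\int g(g-D)^2=O(D^4).$$

Let $A=\{g\ge(1-D^{1/4})D\}$. Then $\int_{A^c}g=O(D^{3/2})$ and $|A|\le\frac14+O(D^{1/4})$.

For a region $Q\subset[0,1]^2$ with $\iint_QW=b$, the inequality $2\phi(p)\le p\log(e/p)$ and Jensen's inequality give

$$2\iint_Q\phi(W)\le b\log(e|Q|/b).$$

On $A\times A$ we have $b=D/4+O(D^{3/2})$, and on its complement $b=O(D^{3/2})$. Adding the two bounds gives

$$\sigma(s)\le\frac D8\log\frac e{4D}+o(D).\tag{18}$$

By (17) and (18), $\inf V-\sigma(s)\ge(D/8)\log2-o(D)$, which is positive for small $D$.

As a function of $s$, $\inf V$ is concave and is finite on $t(\mathcal W)$, so it is continuous on the interior of that set. By (F3), $\sigma$ is upper semicontinuous. The strict inequality therefore holds on an open set $\mathcal O\subset t(\mathcal W)$.

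For $s\in\mathcal O$, we have $V(\theta)\ge\max_W\theta\cdot\{t(W)-s\}\ge c|\theta|$ for some $c>0$. Lemma 4.1 now gives (A) and (8). By (8), $s$ lies outside the support of $M$. By Theorem 4.1, it lies in $C(M)$. The support must therefore contain at least two points. □
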